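# Beyond one parameter: the cost of revealing only the minimizer in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

SecureFedYJ fits a Yeo-Johnson parameter across silos while passing only a few numbers through secure computation, and its search discloses nothing beyond the fitted value. We ask when both properties can be kept for a convex loss with $d$ parameters. We consider all protocols in which the clients interact with an ideal trusted server, and we count only the bits that the clients send. For regularized Lipschitz convex losses in fixed dimension $d\ge2$, accuracy $\varepsilon$ with statistical leakage $\delta$ costs $\Theta\big((\delta\sqrt\varepsilon)^{-(d-1)}\big)$ bits. For smooth, well-conditioned losses the cost is $\delta^{-(d-1)}$ up to a power of $\log(1/\varepsilon)$, and it is exponential in $d$ even for a small constant leakage. For linear models with an analytic loss, a cost polynomial in the dimension and polylogarithmic in the other parameters is possible if and only if the loss is a polynomial. For logistic regression on $n$ records with leakage $n^{-2}$, the cost rises from $n^{o(1)}$ to at least $n^{1-o(1)}$ as $d$ crosses the order of $\log n$.

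## 1 Introduction

In cross-silo Federated Learning (FL), a few institutions fit a common model while keeping their records on site. The usual procedure publishes a sequence of candidate models, at which each client evaluates its own loss or gradient [2]. This is cheap, because all the work on the records is done in the clear.

**Leakage through the iterates.** Gradients can disclose training records [3]. Secure Aggregation [4] hides the individual gradients, but the published iterates still say more about the data than the final model does. One can remove this excess by running the whole training inside Secure Multiparty Computation (SMC) [5, 6]. Every record then goes through the cryptographic layer.

**Two cheap cases.** In two well-known situations, this expense is avoided. The first is least squares, where a client can submit a summary whose size depends only on the dimension [7, 8]. The second is the search for a single parameter. Marchand et al. [1] show that the Yeo-Johnson negative log-likelihood is convex. They minimize it by a dichotomic search that reveals only signs of derivatives, and they observe that these signs can be recomputed from the result. The secure median protocol of Aggarwal, Mishra and Pinkas [9] rests on the same principle. Since the argument uses only convexity, it is natural to look for a version with several parameters, which would cover model training as well as preprocessing.

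**Lower bounds for private computation.** Without a privacy constraint, convex minimization needs a number of bits polynomial in $d$ and $\log(1/\varepsilon)$ [10]. Privacy is known to increase communication for some discrete problems. This holds for two parties with no trusted help [11, 12], for retrieval from a single database [13], and for specific functions in SMC [14, 15]. For convex learning, Dagan and Feldman [16] prove strong lower bounds against non-interactive protocols. These results do not address interactive convex minimization in which the minimizer may be used to steer the clients, as it is in [1].

**Problem and contributions.** We study how many bits a client must hand to the secure computation if nothing but the minimizer may be revealed. Local computation, secure computation and rounds of interaction are all free. Our contributions are the following.

1. We give a general method for proving lower bounds in this setting (Section 3).
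2. We determine the cost for Lipschitz convex losses up to a constant factor in every fixed dimension $d\ge 2$, and for smooth losses up to a power of $\log(1/\varepsilon)$ (Theorem 4.2). The exponent is $d-1$, which explains why the case treated in [1] is special.
3. We show that in high dimension the cost is exponential even for small constant leakage, and even under a relaxation in the style of differential privacy (Theorem 4.3).
4. We show that, among linear models with an analytic loss, only polynomial losses can be trained cheaply (Theorem 5.1). For logistic regression, the transition occurs at $d\asymp\log n$ (Theorem 5.2).

## 2 Background

**Federated convex minimization.** There are $K\ge2$ clients, and client $k$ holds a convex function $f_k:\mathbb R^d\to\mathbb R$. They seek the minimizer $\theta_*$ of
$$F(\theta)=\sum_{k=1}^K f_k(\theta)+\tfrac12|\theta|^2,$$
where $|\cdot|$ is the Euclidean norm. We consider two classes of inputs.

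- $\mathsf{Lip}$: each $f_k$ is convex and $1$-Lipschitz.
- $\mathsf{Smooth}$: each $f_k$ is convex, $\nabla f_k$ is $1$-Lipschitz, and $|\nabla f_k(0)|\le1$.

Since $F$ is $1$-strongly convex, $|\theta-\theta_*|$ is at most the norm of any subgradient of $F$ at $\theta$. In both classes this gives $|\theta_*|\le K$.

**Protocols and their cost.** We model SMC by an incorruptible server with unlimited computing power. It may send any public or private messages, so it can provide secure sums, secure comparisons and correlated randomness. All parties may be randomized. A protocol is finite, and it ends by announcing a point $\hat\theta$ to all clients. Its *cost* is the largest number of bits that one client sends in one run. The server's messages are not counted.

Seen from client 1, a protocol is a finite rooted tree. At a *sending* node the client sends one bit. At a *receiving* node it gets a message from the other parties. The leaves determine $\hat\theta$. If client 1 holds $f$ and the other inputs are denoted by $g$, a node $\tau$ is reached with probability
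$$\mathbb P_{f,g}(\tau)=a_f(\tau)\,b_g(\tau).\tag{1}$$
Here $a_f(\tau)$ is the product of the transition probabilities at the sending nodes above $\tau$, and $b_g(\tau)$ is the product at the receiving nodes.

**Threat model.** The clients are honest but curious, as in [1]. A protocol has *accuracy* $\varepsilon$ if $|\hat\theta-\theta_*|\le\varepsilon$ with probability at least $9/10$ on every input. It has *leakage* $\delta$ if the view of every coalition of clients is within total variation distance $\delta$ of a law that depends only on the coalition's inputs and on $\theta_*$.

This is the statistical form of private approximation [17]. The law must depend on $\theta_*$ rather than $\hat\theta$, since otherwise a protocol could encode its whole transcript in the last digits of $\hat\theta$. A protocol whose views can be simulated from a rounded or noisy version of $\theta_*$ satisfies the definition.

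Our lower bounds use only the following property of client 1's transcript:
$$\theta_*(f,g)=\theta_*(f,g')\ \Longrightarrow\ \mathbb P_{f,g}(E)\le e^{\alpha}\,\mathbb P_{f,g'}(E)+2\delta\quad\text{for all sets $E$ of leaves.}\tag{2}$$
Leakage $\delta$ implies (2) with $\alpha=0$. Allowing $\alpha>0$ gives a relaxation in the spirit of output-constrained differential privacy [18], here imposed on all pairs $g,g'$ with the same minimizer.

**Describing a convex function.** We use Bronshtein's theorem [19]; see also [20]. Fix $m\ge1$ and let $0<t\le B$. The convex functions on $[0,1]^m$ that are $B$-Lipschitz and bounded by $B$ in absolute value can be described, with uniform error $t$, by $O_m\big((B/t)^{m/2}\big)$ bits.

## 3 A method to bound the cost from below: ladders

In this section client 1 holds a function $f_x$ indexed by $x\in\{0,1\}^N$, client 2 holds $g$, and any other client holds the zero function.

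Suppose that $g$ and $g'$ give the same minimizer whenever two particular bits of $x$ take a certain value. As long as the server cannot rule out that value, it has to treat client 1 in the same way under $g$ and $g'$. Chaining such constraints can connect inputs whose minimizers are far apart.

**Ladders and networks.** Consider a graph on $\{1,\dots,N\}$, with an input $g_i$ of client 2 attached to each vertex. Two inputs $g,g'$ are *linked* over an edge $\{i,j\}$ if there is $s\in\{0,1\}$ such that
$$\theta_*(f_x,g)=\theta_*(f_x,g')\quad\text{for all $x$ with }x_i=x_j=s.$$
A *ladder* over $\{i,j\}$ is a sequence of inputs from $g_i$ to $g_j$ in which consecutive inputs are linked over that edge. The value $s$ may change from link to link.

A *$(T,q,p)$-network for accuracy $\varepsilon$* consists of a ladder over every edge and a simple path $\Gamma(i,j)$ from $i$ to $j$ for every ordered pair of vertices, such that:

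- **(N1)** The ladders along each path have at most $T$ links in total.
- **(N2)** For independent uniform $i,j$, each vertex lies on $\Gamma(i,j)$ with probability at most $q$.
- **(N3)** Each point of $\mathbb R^d$ is within distance $\varepsilon$ of $\Theta_i=\{\theta_*(f_x,g_i):x\in\{0,1\}^N\}$ for at most $pN$ indices $i$.

**Proposition 3.1.** *Suppose that a class of inputs contains a $(T,q,p)$-network for accuracy $\varepsilon$. Every protocol for this class with accuracy $\varepsilon$ and cost $C$ that satisfies (2) obeys*
$$\tfrac9{10}\le e^{\alpha T}\,\big(p+384\,qC+12\,\delta T\big).$$
*In particular, if the protocol has leakage $\delta\le1/(60T)$ and $p\le1/2$, then $C\ge1/(2000\,q)$.*

The proof is given in Appendix A. Chains of indistinguishable inputs go back to Chor and Kushilevitz [21] and Kushilevitz [11]. We count information in the standard way [22], and (N2) is a congestion condition as in the method of canonical paths [23].

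The difficulty is adaptivity. Once the server has revealed a little about $\theta_*$, it can direct client 1 to the relevant bits, and a round-by-round induction then lets errors grow exponentially. We instead stop the protocol at a suitable time and compare three independent inputs. The resulting bound does not depend on the number of rounds.

## 4 The cost of convex minimization in FL

**SecureSlice.** Algorithm 1 extends dichotomic search to $d$ dimensions. To decide which half of a cube contains $\theta_*$, the server compares the minima of $F$ on two parallel slices. For $d=1$ a slice is a point. In general it has dimension $d-1$, and the clients must describe their losses on all of it.

> **Algorithm 1: SecureSlice**
>
> **Input:** functions $f_k$, accuracy $\varepsilon\le1$, margins $\eta_0,\dots,\eta_{L-1}\in(0,1/4]$.
>
> **Notation:** $r_l=4K2^{-l}$ and $w_l=\eta_lr_l$. The integer $L$ is the least with $\sqrt d\,r_L\le\varepsilon$. The step $\Delta\le\min_lw_l$ is such that $r_L/\Delta$ is an integer.
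>
> 1. The server draws $\xi\in\mathbb R^d$ with independent coordinates, uniform on the multiples of $\Delta$ in $(0,2K]$. It announces $Q_0=\xi+[-3K,K)^d$.
> 2. For $l=0,\dots,L-1$, let $m$ be the centre of $Q_l$.
>    - Each client describes $f_k-f_k(0)$ to the server, with uniform error at most $w_l^2/(2K)$, on the $2d$ slices $\{\theta\in\overline{Q_l}:\theta_j=m_j\pm w_l\}$.
>    - The server adds the descriptions and the regularizer, and computes the infimum on each slice.
>    - For each $j$ it selects the side with the smaller infimum. It announces the corresponding half-open subcube $Q_{l+1}$, of side $r_{l+1}$.
>
> **Output:** the centre of $Q_L$.

**Privacy leakage.** As in [1], every announcement can be recomputed from the initial cube and the output. It remains to check that the output is the right cell.

**Proposition 4.1.** *If $6d\sum_l\eta_l\le\delta\le1/10$, then SecureSlice has accuracy $\varepsilon$ and leakage $\delta$ on both classes.*

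**Proof.** Suppose that $\theta_*\in Q_l$. Let $\phi(s)$ be the minimum of $F$ on $\{\theta\in\overline{Q_l}:\theta_j=s\}$. This function is $1$-strongly convex and is minimized at $\theta_{*,j}$. If $\theta_{*,j}\ge m_j+w_l$, then $\phi(m_j-w_l)\ge\phi(m_j+w_l)+2w_l^2$. The server knows this difference to within $w_l^2$, so it selects the correct side. The case $\theta_{*,j}\le m_j-w_l$ is symmetric.

A first error at level $l$ in coordinate $j$ therefore requires $\theta_{*,j}$ to lie within $w_l$ of $\xi_j-3K+r_{l+1}\mathbb Z$. This has probability at most $(2w_l+\Delta)/r_{l+1}\le6\eta_l$. With probability at least $1-\delta$, the announced cubes are thus the dyadic subcubes of $Q_0$ that contain $\theta_*$. The law of that sequence depends only on $\theta_*$, and each client's messages are determined by its input and the announcements. ∎

**Optimality of SecureSlice.** Write $\mathrm{Cost}(\mathcal C,\varepsilon,\delta)$ for the least cost of a protocol for the class $\mathcal C$ with accuracy $\varepsilon$ and leakage $\delta$.

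**Theorem 4.2.** *Fix $d\ge2$ and $K\ge2$. For all sufficiently small $\varepsilon,\delta>0$,*
$$\mathrm{Cost}(\mathsf{Lip},\varepsilon,\delta)=\Theta\Big(\big(\delta\sqrt\varepsilon\big)^{-(d-1)}\Big)$$
*and*
$$\Omega\big(\delta^{-(d-1)}\big)\le\mathrm{Cost}(\mathsf{Smooth},\varepsilon,\delta)\le O\big(\delta^{-(d-1)}\log^d(1/\varepsilon)\big).$$
*The constants depend only on $d$ and $K$. SecureSlice attains both upper bounds. For $d=1$ it costs $O\big(\log(1/\varepsilon)\log(1/(\varepsilon\delta))\big)$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendices C and D. With security parameter $\log(1/\delta)$, the cost is at most linear in this parameter when $d=1$ and exponential in it as soon as $d=2$. This holds even for infinitely differentiable objectives with condition number at most $3$.

**Weaker privacy in high dimension.** One might hope to escape these bounds by accepting a constant leakage, or a bounded likelihood ratio. The next result, proved in Appendix D.3, shows that the cost remains exponential.

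**Theorem 4.3.** *There is an absolute constant $c>0$ such that the following holds for $d\ge1/c$. If a protocol for $\mathsf{Smooth}$ has accuracy $1/10$ and cost at most $e^{cd}$, then its leakage is at least $c$. If it satisfies (2) with $\delta<c$, then*
$$\alpha\ge c\,\min\{d,\ \log(c/\delta)\}.$$

## 5 Applications

The hard functions behind Section 4 are built for the purpose. We now apply the method to the losses used in practice.

**Linear models.** Fix a convex, real-analytic loss $\psi:\mathbb R\to\mathbb R$ with $\psi'(0)\ne0$ and $\psi''(0)>0$. Each of two clients holds $n$ records $a$ in the unit ball of $\mathbb R^d$, where $n$ is even. Its function is
$$\theta\mapsto\frac1n\sum_a\psi(a\cdot\theta).$$
A binary label is absorbed into the sign of $a$. Examples are the squared loss $(1-t)^2$, the logistic loss $\log(1+e^{-t})$, the probit loss and the exponential loss. Multiplying $\psi$ by a constant accounts for any fixed strength of regularization.

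**Theorem 5.1.**

*(a) If $\psi$ is a polynomial of degree $k$, then for all $\varepsilon,\delta\le1/10$ there is a protocol with accuracy $\varepsilon$, leakage $\delta$ and cost $O_\psi\big(d^k\log(d/(\varepsilon\delta))\big)$.*

*(b) If $\psi$ is not a polynomial, then for every integer $\ell\ge1$ there is $c>0$ with the following property. Whenever $1/c\le n\le d^\ell$, every protocol with accuracy $c$ and leakage $c/n$ has cost at least $cn$.*

*Hence a cost polynomial in $d$, $\log n$, $\log(1/\varepsilon)$ and $\log(1/\delta)$ is achievable if and only if $\psi$ is a polynomial.*

The last sentence follows from (b) by taking $n\approx d^\ell$, with $\ell$ larger than the degree of the proposed bound. Part (a) is the usual protocol based on sufficient statistics. Part (b) shows that no choice of local statistics or interactive search gives the same kind of saving for another loss.

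**Logistic regression.** In low dimension one can replace the logistic loss by a polynomial [24, 25]. The next result shows that no protocol remains cheap much beyond the range in which this approach works.

**Theorem 5.2.** *Let $\psi(t)=\log(1+e^{-t})$. Fix $s>1$, and let $\delta=n^{-s}$ and $n^{-s}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is an absolute constant. As $n\to\infty$, the least cost of a protocol with accuracy $\varepsilon$ and leakage $\delta$ is*
$$n^{o(1)}\quad\text{if }\frac d{\log n}\to0,\qquad\text{and at least}\quad n^{1-o(1)}\quad\text{if }\frac d{\log n}\to\infty.$$

Both theorems are proved in Appendix E. The objectives involved are smooth and well conditioned on the relevant ball, so gradient descent with public iterates minimizes them in $O(\log(1/\varepsilon))$ rounds. The high cost comes entirely from the privacy requirement.

## 6 Conclusion

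**Summary of our contributions.** We have determined the cost of revealing only the minimizer of a federated convex objective. For general convex losses, the best protocol describes the losses on slices of dimension $d-1$, which is cheap only when $d=1$. For linear models with an analytic loss and many features, polynomial losses are the only cheap case. For logistic regression with $d\gg\log n$ and negligible leakage, the input to the secure computation must grow almost linearly with the number of records.

**Limitations and future work.** Our lower bounds concern worst-case, real-valued inputs, and we have not optimized their constants. For smooth losses, a factor $\log^d(1/\varepsilon)$ separates the two bounds. We have not studied the running time of SecureSlice.

The cost that we bound is the input to an ideal secure computation. Cryptographic assumptions can reduce network traffic below this cost, for instance through private information retrieval [26]. In our accounting, a table handed to such a primitive counts in full. We also do not bound the work done on records after they have been secret-shared. Finally, it would be useful to know which assumptions on the data distribution restore cheap protocols.

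## References

[1] T. Marchand, B. Muzellec, C. Beguier, J. Ogier du Terrail, M. Andreux. SecureFedYJ: a safe feature Gaussianization protocol for Federated Learning. *NeurIPS*, 2022.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

[3] L. Zhu, Z. Liu, S. Han. Deep leakage from gradients. *NeurIPS*, 2019.

[4] K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. *CCS*, 2017.

[5] Y. Nardi, S. Fienberg, R. Hall. Achieving both valid and secure logistic regression analysis on aggregated data from different private sources. *J. Privacy and Confidentiality*, 2012.

[6] P. Mohassel, Y. Zhang. SecureML: a system for scalable privacy-preserving machine learning. *IEEE S&P*, 2017.

[7] V. Nikolaenko et al. Privacy-preserving ridge regression on hundreds of millions of records. *IEEE S&P*, 2013.

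[8] W. Zheng, R. A. Popa, J. Gonzalez, I. Stoica. Helen: maliciously secure coopetitive learning for linear models. *IEEE S&P*, 2019.

[9] G. Aggarwal, N. Mishra, B. Pinkas. Secure computation of the $k$th-ranked element. *EUROCRYPT*, 2004.

[10] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.

[11] E. Kushilevitz. Privacy and communication complexity. *SIAM J. Discrete Math.*, 1992.

[12] A. Ada, A. Chattopadhyay, S. Cook, L. Fontes, M. Koucký, T. Pitassi. The hardness of being private. *ACM Trans. Comput. Theory*, 2014.

[13] B. Chor, O. Goldreich, E. Kushilevitz, M. Sudan. Private information retrieval. *J. ACM*, 1998.

[14] I. Damgård, K. G. Larsen, J. B. Nielsen. Communication lower bounds for statistically secure MPC, with or without preprocessing. *CRYPTO*, 2019.

[15] D. Data, M. Prabhakaran, V. Prabhakaran. On the communication complexity of secure computation. *CRYPTO*, 2014.

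[16] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

[17] J. Feigenbaum, Y. Ishai, T. Malkin, K. Nissim, M. Strauss, R. Wright. Secure multiparty computation of approximations. *ACM Trans. Algorithms*, 2006.

[18] X. He, A. Machanavajjhala, C. Flynn, D. Srivastava. Composing differential privacy and secure computation: a case study on scaling private record linkage. *CCS*, 2017.

[19] E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.*, 1976.

[20] A. Guntuboyina, B. Sen. Covering numbers for convex functions. *IEEE Trans. Inf. Theory*, 2013.

[21] B. Chor, E. Kushilevitz. A zero-one law for Boolean privacy. *SIAM J. Discrete Math.*, 1991.

[22] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

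[23] M. Jerrum, A. Sinclair. Approximating the permanent. *SIAM J. Comput.*, 1989.

[24] Y. Aono, T. Hayashi, L. T. Phong, L. Wang. Scalable and secure logistic regression via homomorphic encryption. *CODASPY*, 2016.

[25] J. Huggins, R. Adams, T. Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*, 2017.

[26] M. Naor, K. Nissim. Communication preserving protocols for secure function evaluation. *STOC*, 2001.

[27] N. Nisan, A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.*, 1994.

## A Proof of Proposition 3.1

Let $x$ be uniform on $\{0,1\}^N$. Write $a_x=a_{f_x}$ and $\bar a=\mathbb E_x a_x$. By (1), a run on input $g$ reaches $\tau$ with probability $\bar a(\tau)b_g(\tau)$. Nodes with $\bar a(\tau)=0$ are never reached, and we discard them. The conditional law of $x$ at $\tau$ is
$$\pi_\tau(x)=2^{-N}a_x(\tau)/\bar a(\tau),$$
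which does not depend on $g$. Call an edge $\{i,j\}$ *exposed* at $\tau$ if $\pi_\tau(x_i=x_j=s)<1/8$ for some $s\in\{0,1\}$. We need two lemmas.

**Lemma A.1.** *Fix $g$. Let $i,j$ be independent uniform vertices, independent of the run on $g$. The probability that some edge of $\Gamma(i,j)$ is exposed during the run is at most $128\,qC$.*

**Proof.** Let $\Pi$ be the final leaf. By (1), a received message is independent of $x$ given the current node. The chain rule then gives $I(x;\Pi)\le C$, with information measured in nats.

Put $I_u=I(x_u;\Pi\mid x_1,\dots,x_{u-1})$, so that $\sum_uI_u\le C$. As the bits are independent, conditioning on additional bits can only increase the information about $x_u$. Hence $I(x_u,x_v;\Pi)\le I_u+I_v$ for $u\ne v$.

Along the run, $\pi_\tau(x_u=x_v=s)$ is a martingale started at $1/4$. By the maximal inequality and Pinsker's inequality, it falls below $1/8$ with probability at most
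$$64\,\mathbb E\big(\pi_\Pi(x_u=x_v=s)-\tfrac14\big)^2\le32\,I(x_u,x_v;\Pi).$$
So the edge $\{u,v\}$ is exposed with probability at most $64(I_u+I_v)$. A vertex belongs to at most two edges of a simple path. Summing over the path and using (N2) gives the bound $128\,q\sum_uI_u$. ∎

**Lemma A.2.** *Fix a set $\mathcal E$ of edges. Stop each run at the first node where an edge of $\mathcal E$ is exposed, or at the leaf if there is no such node. Let $\mathbb Q_g$ be the law of the stopping node. If $g,g'$ are linked over an edge of $\mathcal E$, then for every set $E$ of stopping nodes,*
$$\mathbb Q_g(E)\le e^\alpha\,\mathbb Q_{g'}(E)+4\delta.$$

**Proof.** Let $H=\{x_i=x_j=s\}$ be the event that defines the link. Put
$$a_H=\mathbb E_x[\mathbf 1_H\,a_x],\qquad D=(b_g-e^\alpha b_{g'})_+.$$
Applying (2) to each $x\in H$, and using that $H$ has probability $1/4$, gives
$$\sum_{\tau\text{ leaf}}a_H(\tau)D(\tau)\le\delta/2.$$

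At a receiving node $\sigma$, let $\partial D(\sigma)$ be the sum of $D$ over the children of $\sigma$, minus $D(\sigma)$. Both $b_g$ and $b_{g'}$ split additively among these children, so $\partial D(\sigma)\ge0$.

Let $\mathcal T$ be any set of nodes that meets each root-to-leaf path exactly once. For $a\in\{\bar a,a_H\}$,
$$\sum_{\tau\in\mathcal T}a(\tau)D(\tau)=\sum_{\substack{\sigma\text{ receiving,}\\ \text{strictly above }\mathcal T}}a(\sigma)\,\partial D(\sigma).\tag{3}$$
To see this, start from the root, where $D=0$, and replace nodes by their children one at a time. At a sending node, $a$ splits additively and $D$ is copied, so the sum is unchanged. At a receiving node, $a$ is copied and the sum increases by $a(\sigma)\partial D(\sigma)$.

Now let $\mathcal T$ be the set of stopping nodes. Strictly above $\mathcal T$ the edge is not exposed, so $\bar a\le8a_H$ there. We apply (3) to $\mathcal T$ with $\bar a$, and to the set of leaves with $a_H$:
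$$\sum_{\tau\in\mathcal T}\bar a(\tau)D(\tau)\le8\sum_{\sigma\text{ receiving}}a_H(\sigma)\,\partial D(\sigma)=8\sum_{\tau\text{ leaf}}a_H(\tau)D(\tau)\le4\delta.$$
The left side is at least $\mathbb Q_g(E)-e^\alpha\mathbb Q_{g'}(E)$. ∎

**Proof of Proposition 3.1.** Draw independent uniform vertices $i_1,i_2,i_3$. Let
$$\Gamma_1=\Gamma(i_2,i_3),\qquad\Gamma_2=\Gamma(i_1,i_3),\qquad\Gamma_3=\Gamma(i_1,i_2),$$
so that $\Gamma_m$ is independent of $i_m$. Apply Lemma A.2 with $\mathcal E$ the set of edges of these three paths, and write $\mathbb Q_m$ for the stopped law on input $g_{i_m}$. Following at most $T$ links gives, for $m=2,3$ and every $E$,
$$\mathbb Q_1(E)\le e^{\alpha T}\big(\mathbb Q_m(E)+4\delta T\big).$$

Let $B_m$ be the set of stopping nodes at which an edge of $\Gamma_m$ is exposed. Let $G$ be the set of stopping nodes that are leaves whose output is within $\varepsilon$ of $\Theta_{i_1}$. Accuracy on input $g_{i_1}$ gives
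$$\tfrac9{10}\le\mathbb Q_1(G)+\sum_{m=1}^3\mathbb Q_1(B_m)\le e^{\alpha T}\Big(\mathbb Q_2(G)+\sum_{m=1}^3\mathbb Q_m(B_m)+12\,\delta T\Big).$$

We now average over the three vertices. The term $\mathbb Q_2(G)$ is at most the probability that the full run on $g_{i_2}$ outputs a point within $\varepsilon$ of $\Theta_{i_1}$. By (N3), its mean is at most $p$. The term $\mathbb Q_m(B_m)$ is at most the probability that the full run on $g_{i_m}$ exposes an edge of $\Gamma_m$. By Lemma A.1, its mean is at most $128\,qC$. This proves the inequality, and the last statement follows by taking $\alpha=0$. ∎

## B Cost of SecureSlice

In this appendix, constants depend on $d$ and $K$. Consider a slice at level $l$, with centre $z$.

For $\mathsf{Lip}$, the client sends the bounded number $f_k(z)-f_k(0)$ with $O(\log(2+1/w_l))$ bits. The remainder $u\mapsto f_k(z+r_lu)-f_k(z)$ is convex on a unit cube of dimension $d-1$. Its supremum and its Lipschitz constant are $O(r_l)$. By Bronshtein's theorem, an error of order $w_l^2$ costs $O\big((\eta_l^2r_l)^{-(d-1)/2}\big)$ bits. Choose
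$$\eta_l=\frac{\delta}{36d}\,2^{-(L-l)/4}.$$
Then $6d\sum_l\eta_l\le\delta$, and $\eta_l^2r_l$ is of order $\delta^2\varepsilon\,2^{(L-l)/2}$. For $d\ge2$ the costs form a geometric series with sum $O\big((\delta^2\varepsilon)^{-(d-1)/2}\big)$.

For $\mathsf{Smooth}$, the client also sends $\nabla f_k(z)$ with $O(\log(2+1/w_l))$ bits, and subtracts the linear term from the remainder. The supremum and Lipschitz constant of the remainder become $O(r_l^2)$, so it costs $O(\eta_l^{-(d-1)})$ bits. With $\eta_l=\delta/(6dL)$, the total is $O(L^d\delta^{-(d-1)})$.

In both cases $L=O(\log(1/\varepsilon))$, and the values and gradients at the centres cost $O\big(L\log(1/(\varepsilon\delta))\big)$ bits in total. For $d\ge2$ this is absorbed by the bounds above. For $d=1$ it is the whole cost. ∎

## C Lower bound for Lipschitz losses

Client 1 holds one bit for each of many rays from the origin. The bit determines whether its function has kinks at the even or the odd points of a sequence on that ray. Client 2 holds a linear function.

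**Construction.** Let $\varepsilon\le1/100$ and $\delta\le1/180$. Put
$$M=\Big\lfloor\frac1{180\,\delta}\Big\rfloor,\qquad a=\frac{2\varepsilon}{M^2},\qquad\omega=10\sqrt a\le\sqrt2,\qquad r_t=at^2.$$
A maximal $\omega$-separated subset of the ball of radius $1/2$ in $\mathbb R^{d-1}$ has at least $(2\omega)^{-(d-1)}$ points. Lift it to the upper unit hemisphere of $\mathbb R^d$ and add the antipodal points. This gives a symmetric, $\omega$-separated set of unit vectors $u_1,\dots,u_N$, with $N\ge(2\omega)^{-(d-1)}$.

Let $\Phi(z)=|z|/2+|z|^2$, and define
$$Z_x=\{0\}\cup\{r_su_i:\ 1\le i\le N,\ 1\le s\le M+1,\ s\equiv x_i \bmod 2\},$$
$$f_x(\theta)=\max_{|v|\le1}\ \min_{z\in Z_x}\big[\Phi(z)+v\cdot(\theta-z)\big].$$
The function $f_x$ is a maximum of affine functions with slopes of norm at most $1$, so it lies in $\mathsf{Lip}$. For $0\le t\le M$, let
$$g_{i,t}(\theta)=-\beta_t\,u_i\cdot\theta,\qquad\beta_t=\tfrac12+3a(t^2+t+1)\le\tfrac12+18\varepsilon\le1.$$

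**Lemma C.1.** *Let $s$ be the element of $\{t,t+1\}$ with $s\equiv x_i\bmod2$. Then $\theta_*(f_x,g_{i,t})=r_su_i$.*

**Proof.** Put $z=r_su_i$ and $v=(\beta_t-r_s)u_i$. The claim is that $v\in\partial f_x(z)$. It suffices to show that $z$ minimizes $\Phi(z')-v\cdot z'$ over $z'\in Z_x$. Indeed, we then have $f_x(\theta)\ge\Phi(z)+v\cdot(\theta-z)$ for all $\theta$, while $f_x(z)\le\Phi(z)$.

Write $v=(\frac12+2\rho)u_i$. For $z'=ru_j$,
$$\Phi(z')-v\cdot z'+\rho^2=(r-\rho)^2+r\big(\tfrac12+2\rho\big)(1-u_i\cdot u_j).\tag{4}$$

First take $j=i$, including the origin. We must check that $r_s$ is the available radius closest to $\rho$.

- If $s=t$, then $\rho=r_t+\frac32a(t+1)$. Any larger available radius is at least $r_{t+2}=r_t+4a(t+1)$.
- If $s=t+1$, then $\rho=r_{t+1}-\frac32at$. For $t=0$ this equals $r_s$. For $t\ge1$, any smaller available radius is at most $r_{t-1}=r_{t+1}-4at$.

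So $r_s$ is closest in both cases. We also have $\rho\ge a(t^2+1)\ge a(t+1)^2/2$. The value of (4) at $z$ is therefore at most $\frac94a^2(t+1)^2\le\frac92a\rho$.

Now take $j\ne i$ and $r\ge a$. Since $1-u_i\cdot u_j\ge\omega^2/2$, expression (4) is at least $(r-\rho)^2+25ar$. If $r\ge\rho/2$, this exceeds $5a\rho$. Otherwise it is at least $\rho^2/4+25a^2\ge5a\rho$. ∎

**The network.** Use the complete graph with direct paths, so that $q=2/N$, and set $g_i=g_{i,M}$. By Lemma C.1, the inputs $g_{i,t-1}$ and $g_{i,t}$ have the same minimizer when $x_i\equiv t\bmod 2$. The inputs $g_{i,0}$ and $g_{j,0}$ both have minimizer $0$ when $x_i=x_j=0$. Hence
$$g_{i,M},\dots,g_{i,0},\,g_{j,0},\dots,g_{j,M}$$
is a ladder with $T=2M+1\le1/(60\delta)$ links.

The set $\Theta_i$ lies on the ray through $u_i$, at distance at least $r_M=2\varepsilon$ from the origin. A point within $\varepsilon$ of it has positive inner product with $u_i$. By symmetry of the set of directions, (N3) holds with $p=1/2$. Proposition 3.1 gives
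$$C\ge\frac N{4000}\ge\frac1{4000}\Big(\frac{M}{20\sqrt{2\varepsilon}}\Big)^{d-1}=\Omega\Big(\big(\delta\sqrt\varepsilon\big)^{-(d-1)}\Big).\qquad∎$$

## D Lower bounds for smooth losses

### D.1 Building ladders from curvature

A smooth function has no kinks to hold the minimizer in place. We let client 2 vary its curvature instead.

Consider differentiable convex functions $f_x$ and a graph without isolated vertices. Attach to each vertex $i$ a point $z_i$ such that $\nabla f_x(z_i)$ depends only on $x_i$. Fix $m,\beta>0$ and $\gamma\in(0,1]$. Suppose that each edge $\{i,j\}$ has a subspace $V$ and a set $\Omega\subset V$ with the following properties.

- **(M1)** There are maps $G_0,G_1:\Omega\to V$ such that $\nabla f_x(\theta)+\theta=G_s(\theta)$ on $\Omega$ whenever $x_i=x_j=s$. We put $v=G_1-G_0$.
- **(M2)** For all distinct $\theta,z\in\Omega$ and all $w\in V$ with $|w-m(\theta-z)|\le\gamma m|\theta-z|$, client 2 has an admissible input $g$ such that
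$$\nabla g(\theta)=-G_0(\theta),\qquad\nabla g(z)=-G_0(z)-w.$$
- **(M3)** For $z$ on the segment $[z_i,z_j]$, both $z$ and $z+v(z)/m$ lie in $\Omega$. On this segment, $v$ is $m$-Lipschitz and $|v|\ge\beta$.

**Lemma D.1.** *Under these assumptions there are inputs $g_i$ such that $\Theta_i$ lies within distance $|v(z_i)|$ of $z_i$, and each edge has a ladder with at most $8m|z_i-z_j|/(\gamma\beta)+3$ links.*

**Proof.** When (M2) applies with $w=v(z)$, call the resulting input $g[\theta,z]$. Its minimizer is $\theta$ if $x_i=x_j=0$, and $z$ if $x_i=x_j=1$.

Define $g_i=g[z_i+v(z_i)/m,\,z_i]$, using any edge at $i$. With this input, $\nabla F(z_i)$ is $0$ when $x_i=1$ and $-v(z_i)$ when $x_i=0$. So the minimizer is $z_i$ in the first case, and is within $|v(z_i)|$ of $z_i$ in the second.

Divide the segment into $J=\lceil4m|z_i-z_j|/(\gamma\beta)\rceil$ equal steps, with endpoints $y_0=z_i,\dots,y_J=z_j$. Put $\theta_t=y_t+v(y_t)/m$. The input $g[\theta_t,y_t]$ exists by (M2). So does $g[\theta_t,y_{t+1}]$, because
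$$|v(y_{t+1})-m(\theta_t-y_{t+1})|\le2m|y_{t+1}-y_t|\le\frac{\gamma\beta}2,\qquad m|\theta_t-y_{t+1}|\ge\frac{3\beta}4.$$
The sequence
$$g_i,\ g[\theta_0,y_0],\ g[\theta_0,y_1],\ g[\theta_1,y_1],\ \dots,\ g[\theta_{J-1},y_J],\ g_j$$
is a ladder with $2J+1$ links, which alternate between $s=1$ and $s=0$. ∎

**Lemma D.2.** *In the class $\mathsf{Smooth}$, suppose that $V=\mathbb R^d$, that $\Omega$ lies in the ball of radius $2/5$, and that $G_0(\theta)=\frac32\theta$. Then (M2) holds with $m=2$ and $\gamma=1/4$.*

**Proof.** A suitable multiple $E$ of a reflection is symmetric, has norm at most $1/2$, and maps $\theta-z$ to $w-2(\theta-z)$. Let $g$ be the quadratic with Hessian $I/2+E$ and $\nabla g(\theta)=-\frac32\theta$. Then $\nabla g(z)=-\frac32z-w$. The Hessian lies between $0$ and $I$, and $|\nabla g(0)|\le\frac52|\theta|\le1$. ∎

### D.2 Fixed dimension

We prove the remaining bound of Theorem 4.2. The graph is the grid $\{1,\dots,M\}^d$, with $z_i=hi$ and $h=1/(4M\sqrt d)$.

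Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$, vanishes outside $[-3/4,3/4]$, and satisfies $\chi(t)+\chi(t-1)=1$ on $[0,1]$. Define
$$X_x(u)=\sum_ix_i\prod_{l=1}^d\chi(u_l-i_l),\qquad W(u)=\frac1{2\pi}\sum_{l=1}^d\sin(2\pi u_l),$$
$$f_x(\theta)=\tfrac14|\theta|^2+\eta h^2\,X_x(\theta/h)\,W(\theta/h).$$
The Hessian of $X_xW$ is bounded in terms of $d$ alone. So $f_x\in\mathsf{Smooth}$ for a small enough $\eta\le1/(4\sqrt d)$ that depends only on $d$. Near $u=i$ we have $X_x=x_i$, so $\nabla f_x(z_i)$ depends only on $x_i$.

For an edge $\{i,j\}$, let $\Omega$ be the open $h/4$-neighbourhood of $[z_i,z_j]$ in the supremum norm. It lies in the ball of radius $2/5$. When $x_i=x_j=s$, we have $X_x(\theta/h)=s$ on $\Omega$. Thus (M1) holds with
$$G_0(\theta)=\tfrac32\theta,\qquad v(\theta)=\eta h\,\big(\cos(2\pi\theta_l/h)\big)_{l=1}^d.$$
Lemma D.2 gives (M2). On the segment, $d-1$ coordinates of $\theta/h$ are integers. Since $d\ge2$, this gives $|v|\ge\eta h$. Moreover, $v$ is $2\pi\eta$-Lipschitz and its coordinates are at most $\eta h$ in absolute value. So (M3) holds with $\beta=\eta h$.

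By Lemma D.1, each edge has a ladder with at most $64/\eta+3$ links, and $\Theta_i$ is within $h$ of $z_i$.

Let $\Gamma(i,j)$ correct the coordinates one after another. It has at most $dM$ edges, so we may take $T=dM(64/\eta+3)$. Each of its $d$ legs lies on a line that is uniform among the $M^{d-1}$ grid lines in that direction, so $q=dM^{1-d}$. Looking only at the first coordinate gives
$$p\le\frac{2\varepsilon/h+3}M=8\sqrt d\,\varepsilon+\frac3M.$$
Take the largest $M$ with $\delta T\le1/60$. For small $\varepsilon$ and $\delta$, we have $M=\Theta(1/\delta)$ and $p\le1/2$. Proposition 3.1 gives $C\ge M^{d-1}/(2000d)$. ∎

### D.3 Proof of Theorem 4.3

All constants here are absolute. For large $d$, random sign vectors and Hoeffding's inequality give $N\ge e^{c_1d}$ unit vectors $u_i$ with $|u_i\cdot u_j|\le1/200$ for $i\ne j$.

Fix a smooth function $\phi$ that vanishes on $(-\infty,1/4]$ and has positive derivative on $(1/4,\infty)$. Fix a smooth radial cutoff $\chi$, with a profile independent of $d$, that equals $1$ for $|u|\le3/2$ and $0$ for $|u|\ge2$. Put $z_i=u_i/4$ and
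$$f_x(\theta)=\tfrac14|\theta|^2+\eta\,\chi(4\theta)\sum_ix_i\,\phi(4u_i\cdot\theta).$$
If $|u|\le2$ and $u_i\cdot u>1/4$ for $r$ indices, then summing over them gives $r/4\le2\sqrt{r+r^2/200}$, so $r<100$. The perturbation therefore has gradient and Hessian of norm $O(\eta)$. Hence $f_x\in\mathsf{Smooth}$ for a small constant $\eta$. Also, $\nabla f_x(z_i)$ depends only on $x_i$.

Use the complete graph, and let $\Omega$ be the $1/20$-neighbourhood of $[z_i,z_j]$. On $\Omega$ the cutoff equals $1$, and all terms other than $i$ and $j$ vanish. So (M1) and (M2) hold, with $G_0(\theta)=\frac32\theta$ and
$$v(z)=4\eta\big[\phi'(4u_i\cdot z)\,u_i+\phi'(4u_j\cdot z)\,u_j\big].$$
On the segment, one of $4u_i\cdot z$ and $4u_j\cdot z$ lies in $[0.49,1]$. As $u_i$ and $u_j$ are nearly orthogonal, $|v|=\Theta(\eta)$ there. Thus (M3) holds for a small constant $\eta$, with $\beta$ constant.

Lemma D.1 gives $T=O(1)$ and places $\Theta_i$ within $1/20$ of $z_i$. The points $z_i$ are more than $1/3$ apart. So $p=1/N$ for accuracy $1/10$, and $q=2/N$. If $C\le e^{c_1d/2}$, Proposition 3.1 yields
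$$\tfrac9{10}\le e^{\alpha T}\big(769\,e^{-c_1d/2}+12\,\delta T\big).$$
One of the two terms on the right is at least $0.45$. For a small enough $c$, this gives $\alpha\ge c\min\{d,\log(c/\delta)\}$ whenever $\delta<c$. In particular, $\alpha=0$ forces $\delta\ge c$. ∎

## E Proofs for linear models

### E.1 The datasets

Let $4\le k\le d$. A *design* [27] is a family $S_1,\dots,S_N$ of $k$-subsets of $\{1,\dots,d\}$ whose pairwise intersections have size at most $(k-2)/2$. A random $k$-subset violates this condition with a given one with probability at most $2^k(k/d)^{(k-1)/2}$. A greedy choice therefore yields a design whenever
$$N\le2^{-k}(d/k)^{(k-1)/2}.\tag{5}$$

Let $n\ge2^{k-1}N$ be even. For each $i$, client 1 holds the $2^{k-1}$ records $\sigma/\sqrt k$, where $\sigma$ ranges over the sign vectors supported on $S_i$ with $\prod_{l\in S_i}\sigma_l=2x_i-1$. Its other records are zero. Then
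$$f_x=\bar f+\frac1n\sum_i(2x_i-1)W_i,\qquad W_i(\theta)=\frac12\sum_{\sigma\in\{\pm1\}^{S_i}}\Big(\prod_{l\in S_i}\sigma_l\Big)\,\psi\Big(\frac{\sigma\cdot\theta}{\sqrt k}\Big).$$
The function $\bar f$ does not depend on $x$ and is even in each coordinate. The function $W_i$ depends only on the coordinates in $S_i$ and is odd in each of them. In particular, $\nabla W_i$ vanishes wherever two of these coordinates vanish.

For a radius $\rho>0$, put $z_i=\rho\,\mathbf 1_{S_i}/\sqrt k$.

**Lemma E.1.** *There are $R\in(0,1]$, $k_0\ge4$ and $C_0\ge1$, depending only on $\psi$, with the following property. Suppose that $k\ge k_0$, $\rho\le R/2$ and $N\ge C_0/\rho$. Suppose also that, for some $B\in(0,1]$ and all $i\ne j$,*
$$|\nabla(W_i+W_j)|\ge B\quad\text{on }[z_i,z_j].\tag{6}$$
*Then every protocol with accuracy $\rho/4$ and leakage $B/(C_0n)$ has cost at least $N/4000$.*

**Proof.** We apply Lemma D.1 to the complete graph. Since $\nabla W_j(z_i)=0$ for $j\ne i$, the gradient $\nabla f_x(z_i)$ depends only on $x_i$. For an edge $\{i,j\}$, let $V$ be the coordinate subspace of $S_i\cup S_j$, and let $\Omega$ be its ball of radius $R$.

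*Condition (M1).* Every other set of the design has at least two elements outside $S_i\cup S_j$, so its term has zero gradient on $V$. By evenness, $\nabla\bar f$ maps $V$ to $V$. So (M1) holds, with $v=\frac2n\nabla(W_i+W_j)$.

*Condition (M2).* The records of block $i$ have mean zero and second moment $I_{S_i}/k$, where $I_{S_i}$ is the coordinate projection. Hence $\nabla f_x(0)=0$, and $\|\nabla^2f_x\|\le\max_{[-1,1]}\psi''/k$ on the unit ball. Given $R$, we choose $k_0$ so that this bound is at most $R$.

Put $m=1+\psi''(0)/4$ and $\gamma=\psi''(0)/(32m)$. Let $\theta,z,w$ be as in (M2), and write
$$e=\frac{\theta-z}{|\theta-z|},\qquad\frac w{|\theta-z|}=me+\zeta,\qquad|\zeta|\le\frac{\psi''(0)}{32}.$$
Take $\mu,y\in V$ with $|\mu|\le1/4$ and $|y-e/4|\le1/16$. Set $b=y/\sqrt{y\cdot e}$, so that $|b|\le3/4$ and $(b\cdot e)b=y$. Give client 2 the records $\mu+b$ and $\mu-b$, each $n/2$ times, and call its function $g$.

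These records have mean $\mu$ and second moment $\mu\mu^\top+bb^\top$. Expanding $\psi'$ and $\psi''$ at zero, and integrating the Hessian along $[z,\theta]$, gives
$$(\nabla g+G_0)(\theta)=\psi'(0)\,\mu+E_1,$$
$$\frac{(\nabla g+G_0)(\theta)-(\nabla g+G_0)(z)}{|\theta-z|}=e+\psi''(0)\,y+E_2.$$
The errors lie in $V$ and are continuous in $(\mu,y)$. They satisfy $|E_1|\le C_1R$ and $|E_2|\le C_1(R+|\mu|^2)$, where $C_1$ depends only on $\psi$.

The two equations of (M2) say that $(\mu,y)$ is a fixed point of
$$(\mu,y)\mapsto\Big(-\frac{E_1}{\psi'(0)},\ \frac e4+\frac{\zeta-E_2}{\psi''(0)}\Big).$$
For $R$ small in terms of $\psi$, this map is defined on the compact convex set
$$\{|\mu|\le C_1R/|\psi'(0)|\}\times\{|y-e/4|\le1/16\}$$
and sends it into itself. Brouwer's theorem provides a fixed point.

*Condition (M3).* On the unit ball, the norm and the Lipschitz constant of $v$ are $O_\psi(2^k/n)=O_\psi(1/N)$. For large $C_0$, both are at most $\rho/4$. So (M3) holds with $\beta=2B/n$.

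Lemma D.1 now gives $T=O_\psi(n/B)$ and places $\Theta_i$ within $\rho/4$ of $z_i$. The points $z_i$ are more than $\rho$ apart, so $p=1/N\le1/2$, and $q=2/N$. For large $C_0$, the stated leakage is at most $1/(60T)$. Proposition 3.1 concludes the proof. ∎

### E.2 Proof of Theorem 5.1(b)

An analytic function that is not a polynomial has infinitely many nonzero derivatives at zero. Fix $k\ge\max\{k_0,2\ell+2\}$ with $\psi^{(k)}(0)\ne0$. By oddness, the Taylor expansion of $W_i$ starts with
$$\kappa\prod_{l\in S_i}\theta_l,\qquad\kappa=2^{k-1}k^{-k/2}\psi^{(k)}(0).$$
For $z\in[z_i,z_j]$, it follows that
$$z\cdot\nabla(W_i+W_j)(z)=k\kappa\Big(\prod_{l\in S_i}z_l+\prod_{l\in S_j}z_l\Big)+O_{\psi,k}(\rho^{k+1}).$$
Both products are nonnegative, and one is at least $(\rho/(2\sqrt k))^k$. Hence (6) holds for some $\rho\le R/2$ and $B>0$ that depend only on $\psi$ and $k$.

Take $N=\lfloor n/2^{k-1}\rfloor$. If $n$ is large and $n\le d^\ell$, then $d$ is large. Since $(k-1)/2>\ell$, condition (5) holds. We also have $N\ge C_0/\rho$. Lemma E.1 gives the result. ∎

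### E.3 Lower bound of Theorem 5.2

We need (6) with $\rho$ constant and $k$ growing. The function $\psi''$ is the logistic density, whose characteristic function is $\pi\omega/\sinh(\pi\omega)$. By Fourier inversion,
$$\psi(t)=\log2-\frac t2+\int_0^\infty\frac{1-\cos\omega t}{\omega\sinh\pi\omega}\,d\omega.$$
Let $k\ge k_0$ be even, and put $\rho=\min\{R/2,1/4\}$. For $z\in[z_i,z_j]$, write $t_l=z_l/\sqrt k\in[0,\rho/k]$. Summing over the signs gives
$$W_i(z)=(-1)^{k/2+1}\,2^{k-1}\int_0^\infty\prod_{l\in S_i}\sin(\omega t_l)\,\frac{d\omega}{\omega\sinh\pi\omega}.$$
This formula holds for every $z$, and differentiating it in the radial direction yields
$$z\cdot\nabla W_i(z)=(-1)^{k/2+1}\,2^{k-1}k\Big(\prod_{l\in S_i}t_l\Big)\int_0^\infty J(\omega)\,\frac{\omega^{k-1}}{\sinh\pi\omega}\,d\omega,\tag{7}$$
where, with $\operatorname{sinc}u=\sin(u)/u$,
$$J(\omega)=\frac1k\sum_{l\in S_i}\cos(\omega t_l)\prod_{l'\in S_i\setminus\{l\}}\operatorname{sinc}(\omega t_{l'}).$$

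We have $|J|\le1$ everywhere, and $J\ge2^{-k}$ on $[0,k/\rho]$. The interval $[k,k+1]$ alone contributes at least
$$2^{-k}k^{k-1}\cdot2e^{-\pi(k+1)}\ge k^{k-1}e^{-5k}$$
to the integral in (7). For $\omega\ge k/\rho$, we use $\omega^{k-1}\le k^{k-1}e^\omega$ and $1/\sinh\pi\omega\le4e^{-3\omega}$. This tail contributes at most $2k^{k-1}e^{-8k}$ in absolute value. The integral is therefore at least $\frac12k^{k-1}e^{-5k}$.

The same holds for $W_j$, so the two radial derivatives cannot have opposite signs. One of the two products of the $t_l$ is at least $(\rho/(2k))^k$. Since $|z|\le1$, condition (6) holds with
$$B=\tfrac14\big(\rho e^{-5}\big)^k.$$

Now suppose that $D=d/\log n\to\infty$. Let $k$ be the least even integer that is at least $\max\{k_0,\,4\log n/\log D\}$. Then $k=o(\log n)$, so for large $n$,
$$2^{-k}(d/k)^{(k-1)/2}\ge2^{-k}D^{(k-1)/2}\ge D^{k/4}\ge n.$$
By (5), there is a design with $N=\lfloor n/2^{k-1}\rfloor=n^{1-o(1)}$. Moreover, $B/(C_0n)=n^{-1-o(1)}$, which exceeds $n^{-s}$ for large $n$. Lemma E.1 gives the claim with $\varepsilon_0=\rho/4$. ∎

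### E.4 Upper bounds of Theorems 5.1 and 5.2

We combine polynomial summaries [24, 25] with randomized rounding [17]. The minimizer lies in the ball of radius $R_0=2|\psi'(0)|$. Define $\nu$ by $4\sqrt\nu=\delta\varepsilon/(2d^2)$, and let $P$ be a polynomial of degree $k$ within $\nu$ of $\psi$ on $[-R_0,R_0]$.

Each client sends the $\binom{d+k}k$ coefficients of $\theta\mapsto\frac1n\sum_aP(a\cdot\theta)$, rounded so that the additional error on the ball is at most $\nu$. The server then knows $F$ on the ball to within $4\nu$. By strong convexity, a minimizer $\tilde\theta$ of its approximation on the ball satisfies $|\tilde\theta-\theta_*|\le4\sqrt\nu$.

The server announces a grid of mesh $\varepsilon/\sqrt d$, shifted uniformly at random with resolution at most $4\sqrt\nu$. It outputs the centre of the cell that contains $\tilde\theta$. This cell also contains $\theta_*$, except with probability at most $8\sqrt\nu\,d^{3/2}/\varepsilon\le\delta$. The protocol thus has accuracy $\varepsilon$ and leakage $\delta$.

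If $\psi$ is a polynomial, take $P=\psi$. Each coefficient needs $O_\psi(\log(d/(\varepsilon\delta)))$ bits, which proves Theorem 5.1(a).

For the logistic loss, $R_0=1$ and the Taylor series at zero has radius of convergence $\pi$. If $d=o(\log n)$ and $\varepsilon,\delta\ge n^{-s}$, a Taylor polynomial of degree $k=O(\log n)$ suffices. Each coefficient needs $O(k\log(d+1)+\log(1/\nu))$ bits, and their number is
$$\binom{d+k}d\le\big(e(1+k/d)\big)^d=n^{o(1)}.$$
This completes the proof of Theorem 5.2. ∎
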